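# A Short Convergence Proof for Boundary-Seeking Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe reinforcement learning asks for high reward within a cost budget. Boundary-Seeking Policy Gradient (BSPG), due to Fan, Zhu, Zhang and Wei, steers the cost to that budget, and its main theorem states that the constraint residual obeys a Lyapunov inequality and tends to zero. The original proof establishes smoothness of the squared residual, applies the descent lemma, and unrolls a perturbed linear recursion. We show that all three steps can be removed. One application of the mean value theorem and one telescoping sum prove the whole theorem and its $O(1/\sqrt T)$ corollary, under the same assumptions and with a smaller constant. An averaging identity gives the characterization of convergent runs. A further elementary argument shows that every limit point is stationary, which Fan et al. state without a detailed proof.

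## I. Introduction

A reinforcement learning agent that operates under safety requirements must keep its expected cost below a budget. Constrained Markov Decision Processes (CMDPs) are the usual model for this problem [2]. When the budget excludes every reward maximizer of a finite CMDP, an optimal policy spends all of it. Fan, Zhu, Zhang and Wei [1] designed BSPG around this fact. Each update moves along a cost level set to gain reward, and across level sets to approach the budget.

Their main guarantee is the Boundary Convergence theorem [1, Sec. VI]. Writing $\delta$ for cost minus budget, its proof relies on three analytic steps. A *smoothness estimate* bounds the Lipschitz constant of the gradient of $V=\frac12\delta^2$. The *descent lemma* converts this bound into a one-step inequality. A *recursion argument* then bounds products of contraction factors by exponentials and invokes a standard fact about convolutions to obtain $\delta_t\to0$.

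These steps are avoidable because the residual is a single real number. Once its increment $\Delta$ is known, the increment of $V$ is exactly $\delta\Delta+\frac12\Delta^2$, so $V$ need not be differentiated. Moreover, the sum that proves summability also proves convergence when it is started at an arbitrary index. This note makes three contributions:

1. We prove the Boundary Convergence theorem and its finite-horizon corollary without any of the three steps. The complete proof is Appendix A, and it quotes no lemma from [1] or from the optimization literature.
2. We obtain feasibility and stationarity of the limit of a convergent run from one identity, independently of the residual analysis.
3. We prove the limit-set statement of [1] without the ODE method or an invariance principle.

## II. Related Work

**Tangential–normal methods** go back to gradient projection [3] and include corrected gradient flows [4], null space flows [5] and landing algorithms [6]. See [8] for their history. Apart from [1], the closest work is that of Schechtman, Tiapkin, Muehlebach and Moulines [7]. Exact BSPG is their orthogonal directions method with $f=-J_r$, $h=\delta$ and $A=\eta/(\|g_c\|+\varepsilon)$. Their Theorem 3 treats sufficiently small constant steps through a Taylor expansion of the merit function $f+M\|h\|$. We share with that analysis the idea of expanding the constraint rather than its square, and Appendix C uses its idea of controlling the objective by the absolute residual. Our main proof needs no merit function, no smoothness of the reward and no upper bound on the steps.

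**Convergence lemmas for real sequences** are surveyed in [11]. The recursion argument of [1] is of the type associated with Chung [12]. We use instead the classical comparison of upper and lower limits for a sequence whose increases are summable. This is the deterministic mechanism behind the Robbins–Siegmund theorem [9], and it appears in Bertsekas and Tsitsiklis [10, Lemma 1]. Appendix B uses the equally classical convergence of weighted Cesàro means. We claim no novelty for these devices. The contribution is the shorter route to the results of [1].

## III. Preliminaries

Let $\pi_\theta$, $\theta\in\mathbb R^p$, be a parameterized policy in a discounted CMDP. Write $J_r(\theta)$ and $J_c(\theta)$ for its expected discounted reward and cost, and $g_r=\nabla J_r$, $g_c=\nabla J_c$ for their gradients. Given a budget $d$, the problem is

$$
\max_\theta\ J_r(\theta)\quad\text{subject to}\quad J_c(\theta)\le d. \tag{1}
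$$

The residual, the feasible set and the active constraint set are

$$
\delta=J_c-d,\qquad \mathcal F=\{\delta\le0\},\qquad \mathcal M=\{\delta=0\}.
$$

The proofs use $J_r$ and $J_c$ only as differentiable functions.

## IV. Boundary-Seeking Policy Gradient

### A. Gradient Decomposition

Fix $\eta,\varepsilon>0$. Where $g_c\ne0$, the tangential and normal terms of [1] are

$$
g_r^\perp=g_r-\frac{\langle g_r,g_c\rangle}{\|g_c\|^2}\,g_c,
\qquad
g_b=-\frac{\delta\,g_c}{\|g_c\|+\varepsilon}.
$$

The first is the orthogonal projection of $g_r$ onto the hyperplane normal to $g_c$, so $\|g_r^\perp\|\le\|g_r\|$. It also satisfies $\langle g_r,g_r^\perp\rangle=\|g_r^\perp\|^2$, which is the Reward Ascent identity of [1]. The second is parallel to $g_c$, with $\|g_b\|\le|\delta|$.

### B. The BSPG Update

With exact gradients and step sizes $\alpha_t>0$, the iteration is

$$
\theta_{t+1}=\theta_t+\alpha_t v(\theta_t),\qquad v=g_r^\perp+\eta g_b. \tag{2}
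$$

Since $g_r^\perp$ is orthogonal to $g_c$,

$$
\langle g_c,v\rangle=-\kappa\delta,\qquad\text{where }\ \kappa=\frac{\eta\|g_c\|^2}{\|g_c\|+\varepsilon}, \tag{3}
$$

$$
\|v\|^2=\|g_r^\perp\|^2+\eta^2\|g_b\|^2. \tag{4}
$$

We write $\delta_t,v_t,\kappa_t$ for the values at $\theta_t$, and set $V_t=\frac12\delta_t^2$ and $A_T=\sum_{t<T}\alpha_t$.

## V. Theoretical Analysis

This section states the results for iteration (2), and Appendices A–C prove them. The hypotheses are those of [1].

**Assumption 1 (Smoothness and bounded gradients).** All segments $[\theta_t,\theta_{t+1}]$ lie in a compact set $\Theta$, on which $g_r$ and $g_c$ are $L$-Lipschitz and have norm at most $G$.

**Assumption 2 (Constraint regularity).** Throughout $\Theta$, $\|g_c\|\ge\mu>0$ and $|\delta|\le D$.

**Assumption 3 (Diminishing step sizes).** $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

Define

$$
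\mu'=\frac{\eta\mu^2}{G+\varepsilon},\qquad B=G^2+\eta^2D^2,\qquad C=\left(\tfrac12G^2+LD\right)B.
$$

The constant $\mu'$ is the one in [1]. The error constant there is $C_R=(G^2+LD)B$, which exceeds $C$. The next two statements therefore contain the corresponding statements of [1].

**Theorem V.1 (Boundary Convergence).** *Under Assumptions 1 and 2, for every $t\ge0$,*

$$
V_{t+1}\le V_t-\mu'\alpha_t\delta_t^2+C\alpha_t^2. \tag{5}
$$

*If Assumption 3 also holds, then $\sum_t\alpha_t\delta_t^2<\infty$ and $\delta_t\to0$. In particular, $J_c(\theta_t)\to d$ whether or not $\theta_0$ is feasible.*

**Corollary V.2 (Finite-horizon residual bound).** *Under Assumptions 1 and 2, let $\tau$ take each value $t\in\{0,\dots,T-1\}$ with probability $\alpha_t/A_T$. Then*

$$
\mathbb E[\delta_\tau^2]\le\frac{V_0+C\sum_{t<T}\alpha_t^2}{\mu'A_T}.
$$

*For $\alpha_t=\bar\alpha/\sqrt T$, the right side equals $(V_0+C\bar\alpha^2)/(\mu'\bar\alpha\sqrt T)$.*

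We turn from the residual to the parameters.

**Theorem V.3 (Convergent-limit characterization).** *Suppose that Assumptions 1 and 2 hold, that $\sum_t\alpha_t=\infty$, and that $\theta_t\to\theta^\star$. Then*

$$
\delta(\theta^\star)=0,\qquad g_r(\theta^\star)=\lambda^\star g_c(\theta^\star),\qquad
\lambda^\star=\frac{\langle g_r(\theta^\star),g_c(\theta^\star)\rangle}{\|g_c(\theta^\star)\|^2}. \tag{6}
$$

*Thus $\theta^\star$ is stationary for $J_r$ on $\mathcal M$, and complementary slackness holds. If $\theta^\star$ also maximizes $J_r$ locally on $\mathcal F$, then $\lambda^\star\ge0$, so $\theta^\star$ is a KKT point of (1).*

Fan et al. remark that (6) can be extended to all limit points by the ODE method and a chain-transitive form of LaSalle's principle. The estimates of Appendix A give this extension directly. The preceding results do not depend on it.

**Proposition V.4 (Limit-set extension).** *Under Assumptions 1–3, $g_r^\perp(\theta_t)\to0$, and the conclusions of Theorem V.3 hold at every limit point $\theta^\star$ of the iterates.*

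**Remark V.5 (Comparison with the original proof).** Appendix A uses orthogonality, the Cauchy–Schwarz inequality, the mean value theorem and telescoping. The proof in [1] already uses all four. Its additional steps are removed as follows.

| Step in [1] | Here |
|---|---|
| Compute $\nabla V$ and prove that it is Lipschitz | Not needed |
| Apply the descent lemma to $V$ | Expand $(\delta+\Delta)^2$ |
| Choose an index beyond which $0\le1-2\mu'\alpha_t\le1$, unroll the recursion, and bound the products by exponentials | Not needed |
| Show that the convolution with $\alpha_t^2$ vanishes (invoked as standard) | Reuse the telescoping sum |

The mean value theorem gives a remainder twice as large as the descent lemma does. Identity (4) recovers this factor, since it gives $\|v\|^2\le B$ where [1] uses $\|v\|^2\le2B$.

**Remark V.6 (Scope of the theory).** As in [1], the results concern exact gradients and the exact residual, and do not cover the sampled implementation. The occupancy-measure theorem of [1, Sec. IV] motivates the algorithm but plays no role in its convergence, so we do not reprove it.

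## VI. Conclusion

Boundary convergence of BSPG follows from one formula for the increment of the residual. Expanding a square gives the Lyapunov inequality. Summing that inequality between two indices gives the finite-horizon bound, summability and convergence together. The same tools, applied also to the reward, show that every limit point is stationary on the active constraint set.

## Appendix

### A. Proof of Theorem V.1 and Corollary V.2

By (3), (4) and the assumed bounds, $\kappa_t\ge\mu'$ and $\|v_t\|^2\le B$. The mean value theorem gives a point $\xi\in[\theta_t,\theta_{t+1}]\subset\Theta$ with

$$
\Delta_t:=\delta_{t+1}-\delta_t=\alpha_t\langle g_c(\xi),v_t\rangle .
$$

Here $\|g_c(\xi)\|\le G$ and $\|g_c(\xi)-g_c(\theta_t)\|\le L\alpha_t\|v_t\|$. Hence, by Cauchy–Schwarz and (3),

$$
\Delta_t^2\le G^2B\alpha_t^2,\qquad |\Delta_t+\alpha_t\kappa_t\delta_t|\le LB\alpha_t^2. \tag{7}
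$$

Since $|\delta_t|\le D$,

$$
V_{t+1}-V_t=\delta_t\Delta_t+\tfrac12\Delta_t^2\le-\mu'\alpha_t\delta_t^2+\left(LD+\tfrac12G^2\right)B\alpha_t^2,
$$

which is (5). Summing over $m\le t<n$ yields

$$
V_n+\mu'\sum_{t=m}^{n-1}\alpha_t\delta_t^2\ \le\ V_m+C\sum_{t=m}^{n-1}\alpha_t^2. \tag{8}
$$

Taking $m=0$, $n=T$ and dividing by $\mu'A_T$ proves Corollary V.2, because $V_T\ge0$.

Under Assumption 3, the case $m=0$ also gives $\sum_t\alpha_t\delta_t^2<\infty$. As $\sum_t\alpha_t=\infty$, this forces $\liminf_m V_m=0$. Letting $n\to\infty$ and then $m\to\infty$ in (8),

$$
\limsup_{n\to\infty}V_n\le\liminf_{m\to\infty}\Big(V_m+C\sum_{t\ge m}\alpha_t^2\Big)=0.
$$

Thus $\delta_t\to0$. $\blacksquare$

### B. Proof of Theorem V.3

The field $v$ is continuous on the closed set $\Theta$, so $v_t\to v(\theta^\star)$. Summing (2) gives

$$
\frac{\theta_T-\theta_0}{A_T}=\sum_{t<T}\frac{\alpha_t}{A_T}\,v_t .
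$$

The left side tends to $0$ because $A_T\to\infty$. The right side is an average in which each fixed term has vanishing weight, so it tends to $v(\theta^\star)$. Hence $v(\theta^\star)=0$. By (4), both $g_r^\perp$ and $g_b$ vanish at $\theta^\star$. Since $g_c(\theta^\star)\ne0$, this is (6).

For the sign of $\lambda^\star$, put $w=g_c(\theta^\star)$. Then $\delta(\theta^\star-sw)=-s\|w\|^2+o(s)$, so $\theta^\star-sw\in\mathcal F$ for small $s>0$. Local maximality on $\mathcal F$ therefore gives $\langle g_r(\theta^\star),-w\rangle\le0$, that is, $\lambda^\star\ge0$. $\blacksquare$

### C. Proof of Proposition V.4

**Absolute residual.** Since $\kappa_t\le\eta G$ and $\alpha_t\to0$, we have $\alpha_t\kappa_t\le1$ for all large $t$. For these $t$, the second bound in (7) gives

$$
|\delta_{t+1}|\le|\delta_t|-\mu'\alpha_t|\delta_t|+LB\alpha_t^2 .
$$

Summing shows that $\sum_t\alpha_t|\delta_t|<\infty$.

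**Reward.** Put $u_t=g_r^\perp(\theta_t)$. By Section IV-A, $\langle g_r(\theta_t),v_t\rangle\ge\|u_t\|^2-\eta G|\delta_t|$. Applying the mean value theorem to $J_r$, as in Appendix A, gives

$$
J_r(\theta_{t+1})-J_r(\theta_t)\ge\alpha_t\|u_t\|^2-\eta G\alpha_t|\delta_t|-LB\alpha_t^2 .
$$

The last two terms are summable and $J_r$ is bounded on $\Theta$, so $\sum_t\alpha_t\|u_t\|^2<\infty$. It follows that $\liminf_t\|u_t\|=0$. By (4) and Theorem V.1, also $\sum_t\alpha_t\|v_t\|^2<\infty$.

**Stationarity.** On $\Theta$, the field $g_r^\perp$ is built by sums and products from the bounded Lipschitz functions $g_r$, $g_c$ and $\|g_c\|^{-2}$. It is therefore $K$-Lipschitz for some $K$, and $\|u_{t+1}\|\le\|u_t\|+K\alpha_t\|v_t\|$. Squaring and using $\|u_t\|\le\|v_t\|$,

$$
\|u_{t+1}\|^2\le\|u_t\|^2+b_t,\qquad b_t=2K\alpha_t\|v_t\|^2+K^2B\alpha_t^2 .
$$

The sequence $(b_t)$ is summable, so

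$$
\limsup_{n\to\infty}\|u_n\|^2\le\liminf_{m\to\infty}\Big(\|u_m\|^2+\sum_{t\ge m}b_t\Big)=0 .
$$

Together with $\delta_t\to0$ and continuity, this gives (6) at every limit point. The sign argument of Appendix B uses only (6) and local maximality, so it applies there as well. $\blacksquare$
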